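\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\tc}{\tilde{\mathcal{C}}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\tmu}{\tilde{\mu}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Proof of Convergence for Fuzzy Mode-Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fuzzy clustering algorithm of Bonis and Oudot assigns to each data point the probabilities that a random walk is absorbed by the various cluster cores. Their main theorem says that these values converge, uniformly on compact sets, to the hitting probabilities of a diffusion. We give a proof that uses no convergence of processes. For each cluster we build one smooth function, independent of the sample, and the maximum principle on the graph shows that it lies below the membership. Upper bounds follow because memberships sum to at most one. The density is only assumed to be $C^1$, its support may be unbounded, and the whole original range of window sizes is covered. The convergence of the estimated cores is proved as well. The printed statement needs a correction to the edge weights and a few conditions that were left implicit; we show by examples that it fails without them.
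\end{abstract}

\section{Introduction}

Mode-seeking methods group data points around the peaks of the density $f$ from which they were drawn. A partition alone does not say which points lie between two groups, and one may prefer to give each point a degree of membership to every cluster. Chen, Genovese and Wasserman~\cite{CGW} obtain such degrees from a random walk absorbed at the modes. Hitting times of single vertices, however, degenerate on large graphs~\cite{LRH}. This led Bonis and Oudot~\cite{BO} to absorb the walk in a whole region around each prominent mode, its \emph{cluster core}. Their Theorem~1 identifies the limit of the memberships with the probabilities that the diffusion
\begin{equation}\label{eq:sde}
dY_t=\frac1\beta\nabla\log f(Y_t)\,dt+dB_t
\end{equation}
reaches one core before the others.

The only proof of this theorem that we know of is theirs. It combines the moment estimates of Ting, Huang and Jordan~\cite{THJ} with a diffusion approximation theorem~\cite{Durrett} to obtain weak convergence in the Skorokhod space, uniformly in the starting point. It then truncates time, encloses each estimated core between two deterministic sets by a theorem of~\cite{Tomato}, and uses that the resulting hitting events are continuity sets. Hashimoto, Sun and Jaakkola~\cite{HSJ} treat hitting times by a similar route.

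Another classical route compares hitting probabilities with sub- and supersolutions of a differential equation. It goes back at least to Petrowsky~\cite{Petrowsky} and underlies the theory of monotone schemes~\cite{BS}. On random geometric graphs it has been used by Calder~\cite{Calder} and by Garc\'ia Trillos and Murray~\cite{GM}. The results closest to ours are those of Calder, Slep\v{c}ev and Thorpe~\cite{CST} on harmonic extensions and of Sule, Evans and Cameron~\cite{SEC} on committor functions. They give rates, which we do not. But they work on a compact space, with a smoother density that is bounded below and with prescribed absorbing regions, and \cite{CST} needs separate estimates on the walk near the boundary. They do not apply to the present problem.

We borrow their use of the maximum principle and shorten it in two ways. First, we only prove lower bounds, since the limits sum to one. Second, we compare the $i$-th membership with a smooth function that is negative near the other cores and outside a compact set, and that remains a strict subsolution slightly inside the $i$-th core. The comparison is then insensitive to the tails of the sample and to the exact position of the estimated boundaries, and no estimate on the trajectories of the walk is needed. Apart from basic stochastic calculus, the proof quotes only Bernstein's inequality and the solvability of the Dirichlet problem in a bounded domain.

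\section{The Algorithm}\label{sec:algo}

We recall the construction of~\cite{BO}. Its input is a sample $\XX=\{X_1,\dots,X_n\}\subset\RR^d$, a density estimator $\hat f$, a kernel $k$ normalized by $\sup k=1$, a window size $h$ and a prominence threshold $\tau>0$. The temperature enters through a function $g$, discussed in Section~\ref{sec:temp}. Write $\hat\ell=\log\hat f$.
\begin{enumerate}
\item The pair $(x,y)\in\XX^2$ receives the weight
\[
w(x,y)=g(\hat f(y))\,k(|x-y|/h)\ge0 .
\]
The walk moves from $x$ to $y$ with probability proportional to $w(x,y)$.
\item The graph $\bar G$ joins $x$ and $y$ when $k(|x-y|/h)\ge1/2$. Let $\hat W(x,t)$ be the component of $x$ in the subgraph induced on $\{\hat\ell>\hat\ell(x)-t\}$. A sample point $p$ is \emph{prominent} if it is the highest point of $\hat W(p,\tau)$ for $\hat\ell$, ties being broken by index. These are the peaks of prominence at least $\tau$. The \emph{core} of such a point is $\hat W(p,\tau/2)$. Distinct cores are disjoint.
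\item The \emph{membership} of $x\in\RR^d$ to a core is the probability that the walk, started at the sample point nearest to $x$, reaches this core before any other.
\end{enumerate}
In~\cite{BO} the graph $\bar G$ is obtained by thresholding $w$ instead of $k$. We only use that $\bar G$ contains all edges of length at most $ch$, for some $c>0$, and that its longest edge tends to $0$. Any convention with these two properties is covered.

\section{Conditions on the parameters}\label{sec:param}

The $X_j$ are independent with density $f$. We assume that $f$ is continuous, tends to $0$ at infinity, and is $C^1$ on $\Omega=\{f>0\}$. Write $\ell=\log f$. The sets $\{\ell\ge a\}$ are compact subsets of $\Omega$.

\subsection{Window size, density estimator, kernel and threshold}

The condition on $h=h(n)$ is that of~\cite{BO}:
\begin{itemize}
\item[(H)] $h\to0$ and $nh^{d+2}/\log n\to\infty$.
\end{itemize}
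For the estimator we allow either of two conditions.
\begin{itemize}
\item[(E)] Uniformly on each compact subset of $\Omega$, either $|\hat f-f|+|\nabla\hat f-\nabla f|=o_P(1)$, or $|\hat f-f|=o_P(h)$.
\end{itemize}
The proof in~\cite{BO} uses $|\hat f-f|=o_P(h^2)$, which implies (E). The statement there assumes $|\nabla\hat f-\nabla f|=o_P(h^2)$. This does not exclude $\hat f=f+1$, but it implies (E) when $\hat f$ is a probability density. Indeed, on each component of $\Omega$ it gives $\hat f-f=c_n+o_P(1)$ locally uniformly, with random constants $c_n$. As $\hat f\ge0$ and $f$ has infimum $0$ on the component, $c_n\ge-o_P(1)$. Hence $\int(\hat f-f)_+=\int(f-\hat f)_+=o_P(1)$, which forces $c_n=o_P(1)$.

The kernel is nonnegative and measurable, and satisfies the following.
\begin{itemize}
\item[(K)] We have $k\ge1/2$ near $0$ and $k(t)=O(t^{-d-3})$. For every $r>0$, the largest weight $w(x,y)$ with $|x-y|>r$ is $o_P(h^{d+2})$.
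\end{itemize}
The last requirement is automatic for compactly supported kernels, the case treated by the proof in~\cite{BO}. It also holds if $g(\hat f)$ is bounded, and for the Gaussian kernel if $g(\hat f)$ is at most a power of $1/h$ on the sample. Without it, a huge value of $g(\hat f)$ at one remote sample point could attract the walk in a single step.

For $x\in\Omega$, let $W(x,t)$ be the component of $x$ in $\{\ell>\ell(x)-t\}$, and call $x$ a \emph{prominent mode} if it maximizes $f$ on $W(x,\tau)$. As in~\cite{BO}, there are finitely many prominent modes $v_1,\dots,v_K$, and the true core $\tc_i$ is the component of $v_i$ in $\{\ell\ge\ell(v_i)-\tau/2\}$. Set $O_i=W(v_i,\tau/2)\subset\tc_i$. We exclude the ties at which the cores jump.
\begin{itemize}
\item[(N)] There is $\tau'>\tau$ such that each $v_i$ is the only maximizer of $f$ on $W(v_i,\tau')$. Moreover, $\partial\tc_i\subset\overline{O_i}$.
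\end{itemize}
This holds, for instance, if no peak has prominence exactly $\tau$, the heights $\ell(v_i)$ are distinct, and the levels $\ell(v_i)-\tau/2$ are regular values. It implies that the $\tc_i$ are disjoint.

\subsection{Temperature}\label{sec:temp}

We allow any $g$ that is positive and $C^1$ on an open interval containing $(0,\max f]$, and set
\[
\rho=f\,g(f),\qquad b=\nabla\log\rho,\qquad L=\tfrac12\Delta+b\cdot\nabla .
\]
The drift of~\eqref{eq:sde} corresponds to
\begin{equation}\label{eq:g}
g(t)=t^{(1-\beta)/\beta},
\end{equation}
a reweighting familiar from diffusion maps~\cite{CL}. The formula printed in~\cite{BO} is $g(t)=1+\frac{1-\beta}{\beta}t$. The two agree for $\beta=1$, but otherwise lead to different limits. Our theorem applies to both.

\section{Convergence guarantees}\label{sec:guarantees}

We assume that the equation $dY_t=b(Y_t)\,dt+dB_t$ is well-posed in $\Omega$, without explosion. Let $\tmu_i(x)$ be the probability that $Y$, started at $x$, hits $\tc_i$ before the other true cores. We need the diffusion to reach a core:
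\begin{itemize}
\item[(R)] $\tmu_1+\dots+\tmu_K=1$ on $\Omega$.
\end{itemize}
The proof in~\cite{BO} asserts and uses this property. It is automatic when $\int\rho^2<\infty$, in particular for~\eqref{eq:g} with $\beta\le2$, but it can fail, and the conclusion with it (Section~\ref{sec:escape}).

To match the labels, let $p_i$ be the highest sample point of $W(v_i,\tau')$ for $\hat\ell$. We shall see that it is prominent with probability tending to one. Let $\cc_i$ be its core and $\mu_i$ the membership to $\cc_i$, with $\mu_i=0$ if $p_i$ is not prominent. The algorithm may find further cores, for example at isolated points in the tails. These remain absorbing.

\begin{theorem}\label{thm}
Assume that $\nabla f$ does not vanish on the boundaries of the $\tc_i$, and that (H), (E), (K), (N) and (R) hold. Then, for every compact $U\subset\Omega$, every $\epsilon>0$ and every $i\le K$,
\[
\lim_{n\to\infty}\PP\Big(\sup_{x\in U}|\mu_i(x)-\tmu_i(x)|\ge\epsilon\Big)=0 .
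\]
\end{theorem}

With the weights~\eqref{eq:g} and any $\beta>0$, this is Theorem~1 of~\cite{BO}, with its implicit conditions written out. We need neither the Lipschitz continuity of $f$ nor the rate $h^2$ for the estimator.

\section{Examples}\label{sec:examples}

This section explains the differences between our statement and the printed one. It is not used in the proof. In the counterexamples, $k$ is the indicator function of $[0,1]$.

\subsection{The printed weights}

Let $f$ be an unequal mixture of two distant unit Gaussians on the line, so that $K=2$, and let $\hat f=f$. Between the cores, $\tmu_1$ is a nonconstant affine function of $\int^x\rho^{-2}$. Put $c=(1-\beta)/\beta$. By Theorem~\ref{thm}, the printed weights lead to $\rho=f(1+cf)$, whereas~\eqref{eq:sde} has $\rho=f^{1+c}$. These are proportional only if $c=0$. So, for every $\beta\ne1$, the printed weights do not give the hitting probabilities of~\eqref{eq:sde}.

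\subsection{Ties}

Let $d=1$ and let $f$ have two bumps separated by a valley with a flat floor. Let $\hat f=f-h^3\chi$, where $\chi\in C_c^\infty$ has integral zero, equals $1$ on the floor and vanishes near the peaks. This estimator meets the conditions of~\cite{BO}. The sample recovers the peak heights up to $O_P(1/n)=o_P(h^3)$, so the algorithm sees the floor strictly deeper than it is.

If the floor of $\ell$ is exactly $\tau$ below the lower peak, that peak has no true core in the sense of~\cite{BO}, which asks for prominence above $\tau$, but it receives an estimated one. If the floor is exactly $\tau/2$ below the higher peak, the true core covers both bumps and the estimated core only one. This changes the memberships on the lower bump as soon as another core lies beyond it. If the peaks have equal heights and the depth of the floor is between $\tau/2$ and $\tau$, the two bumps carry two true cores and a single estimated one. These are the three kinds of ties excluded by (N).

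\subsection{Escape to infinity}\label{sec:escape}

Let $d=3$, $f\propto(1+|x|^2)^{-2}$ and $\beta>8$. Then $K=1$ and $\nabla\log f$ is Lipschitz. The radial scale function $\int^r s^{-2}(1+s^2)^{4/\beta}ds$ of~\eqref{eq:sde} is bounded at infinity, so $\tmu_1<1$ outside the core. Take $\hat f=\max(f,t_n)$ with $t_n\to0$, which eventually equals $f$ on each compact set. If $t_n$ decreases slowly enough, Section~\ref{sec:cores} shows that, with probability tending to one, all sample points of $\{f>t_n\}$ lie in the component of $p_1$ in $\bar G$, and only $p_1$ is prominent among them. The other points of this component minimize $\hat f$ and are not prominent either. The walk cannot leave the component, so $\mu_1=1$ on it. Thus (R) cannot be dropped.

On the other hand, (R) holds if the measure $m=\rho^2dx$ is finite. Let $P_t$ be the semigroup of $Y$ killed on the cores. By Girsanov's formula it is $m$-symmetric and has densities, and $Y$ can reach every ball in its component of $\Omega$. Each component contains a core, so $q=1-\sum_i\tmu_i$ satisfies $q<1$. Since $P_tq=q$ and $P_t1\downarrow q$, we have $\int q\,dm=\int q\,P_t1\,dm\to\int q^2dm$. Hence $q=0$ almost everywhere, and $q=P_1q=0$ everywhere.

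\section{Proofs}\label{sec:proofs}

\subsection{Background}

An event holds \emph{with high probability} if its probability tends to one. We use two classical results.

\paragraph{Bernstein's inequality.} If $\xi_1,\dots,\xi_m$ are i.i.d., $|\xi_1|\le M$ and $\EE\xi_1^2\le V$, their average differs from $\EE\xi_1$ by $\epsilon$ or more with probability at most $2\exp(-m\epsilon^2/(2V+2M\epsilon))$.

\paragraph{The Dirichlet problem} (\cite[Theorem~9.30]{GT}; see also~\cite{AS}). Let $D$ be a bounded open set with an exterior cone at each boundary point, and let $b$ be bounded on $D$. Every continuous function on $\partial D$ extends to a function $u\in C(\overline D)$ that belongs to $W^{2,p}_{\rm loc}(D)$ for all $p<\infty$ and satisfies $Lu=0$ almost everywhere. In particular, $u\in C^1(D)$. For $d=1$ this is an elementary integration.

\medskip
We also note that, for every compact $Q\subset\Omega$,
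\begin{equation}\label{eq:cover}
\sup_{x\in Q}\operatorname{dist}(x,\XX)=o_P(h).
\end{equation}
Indeed, for fixed $\epsilon>0$, the set $Q$ is covered by $O(h^{-d})=O(n)$ balls of radius $\epsilon h$ centered in $Q$. Each misses the sample with probability at most $\exp(-c_\epsilon nh^d)$, and (H) concludes.

\subsection{A smooth subsolution}

This step does not involve the sample. Let $\Omega_i=\Omega\setminus\bigcup_{j\ne i}\tc_j$.

\begin{proposition}\label{prop:sub}
Let $U\subset\Omega$ be compact, $\epsilon>0$ and $i\le K$. There are compact sets $A\subset O_i$ and $Z\subset\Omega_i$, and a bounded smooth function $\varphi\le1$ on $\RR^d$, such that
\[
\varphi<0\ \text{ outside }Z,\qquad \inf_{Z\setminus A}L\varphi>0,\qquad \varphi\ge\tmu_i-5\epsilon\ \text{ on }U .
\]
\end{proposition}

\begin{proof}
For every compact $Q\subset\Omega$ there is a smooth $\psi_Q:\RR^d\to[0,1]$ with $L\psi_Q>0$ on $Q$: cut off a small multiple of $e^{\lambda x_1}$, where $\lambda>2\max_Q|b|$. By It\^o's formula for $\psi_Q$, the diffusion leaves $Q$ almost surely.

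\emph{Step 1: $\tmu_i$ is the probability of entering $O_i$ before leaving $\Omega_i$.}
Let $T$ be the hitting time of $\partial\tc_i$. If $\tc_i$ is the first core visited, then $T$ is finite and precedes any visit to another core. So it suffices to show that $Y$ enters $O_i$ immediately after $T$, which is the usual cone argument. Put $z=Y_T$ and $\nu=\nabla\ell(z)\ne0$. We have $Y_{T+t}=z+B'_t+O(t)$, with $B'$ a Brownian motion independent of the past. Given $z$, the event $|B'_t/\sqrt t-\nu|<|\nu|/2$ has a positive probability that does not depend on $t$. By Blumenthal's zero-one law it occurs along a sequence $t\downarrow0$. Along this sequence,
\[
\ell(Y_{T+t})\ge\ell(z)+\tfrac12|\nu|^2\sqrt t-o(\sqrt t)>\ell(z)=\ell(v_i)-\tau/2 .
\]
In a suitable neighborhood of $z$, the set $\{\ell>\ell(z)\}$ is connected because $\nu\neq0$. It meets $O_i$ by (N), so it lies in $O_i$.

\emph{Step 2: exhaustion.}
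Consider the closed dyadic cubes of side $2^{-m}$. Let $A_m$ be the union of those contained in $O_i$, and $V_m$ the interior of the union of those contained in $\Omega_i\cap[-m,m]^d$. Then $A_m\uparrow O_i$, $V_m\uparrow\Omega_i$, and $A_m\subset V_m$ for large $m$. The complement of $D=V_m\setminus A_m$ is a union of closed cubes, so $D$ has exterior cones. Let $u=u_{i,m}$ be the continuous function on $\RR^d$ equal to $1$ on $A_m$, equal to $0$ outside $V_m$, and solving $Lu=0$ in $D$. If $\theta_\eta$ is a standard mollifier, then, as $\eta\to0$,
\begin{equation}\label{eq:moll}
L(u*\theta_\eta)=b\cdot(\nabla u*\theta_\eta)-(b\cdot\nabla u)*\theta_\eta\longrightarrow0
\end{equation}
uniformly on compact subsets of $D$, because $b$ and $\nabla u$ are continuous there. Apply It\^o's formula to $u*\theta_\eta$ and let $\eta\to0$. This shows that $u(Y_t)$, stopped on leaving a compact subset of $D$, is a bounded martingale. Exhausting $D$, we obtain
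\[
u_{i,m}(x)=\PP_x(Y\text{ hits }A_m\text{ before leaving }V_m).
\]
By Step~1 and the continuity of paths, $u_{i,m}\uparrow\tmu_i$. By (R) and Dini's theorem, $\sum_ju_{j,m}\uparrow1$ uniformly on $U$. Since $\tmu_i-u_{i,m}\le1-\sum_ju_{j,m}$, we can fix $m$ such that $u\ge\tmu_i-\epsilon$ on $U$.

\emph{Step 3: smoothing.}
Let $Z=\{u\ge\epsilon\}$, a compact subset of $V_m$, and let $A\subset O_i$ be a compact neighborhood of $A_m$. Set
\[
\varphi=u*\theta_\eta+\epsilon(\psi_Z-3).
\]
For small $\eta$ we have $u-4\epsilon\le\varphi\le u-\epsilon$ everywhere, which gives the required bounds on $\varphi$. The closure of $Z\setminus A$ is a compact subset of $D$. On it, $L\varphi\to\epsilon L\psi_Z>0$ uniformly, by~\eqref{eq:moll}.
\end{proof}

\subsection{The graph Laplacian of a fixed function}

For $x\in\XX$, put
\[
L_n\varphi(x)=\frac1{(n-1)h^{d+2}}\sum_{y\in\XX}w(x,y)\big(\varphi(y)-\varphi(x)\big),
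\]
and let $\sigma=\int z_1^2k(|z|)\,dz>0$. The next proof is the standard bias and variance computation (see~\cite{HAL,CST}).

\begin{proposition}\label{prop:lap}
If $\varphi$ is bounded and smooth and $Z\subset\Omega$ is compact, then $\max_{\XX\cap Z}|L_n\varphi-\sigma\rho L\varphi|=o_P(1)$.
\end{proposition}

\begin{proof}
Fix $r>0$ such that the closed $r$-neighborhood of $Z$ lies in $\Omega$. Below, $x\in Z$ and $|y-x|\le r$. For a deterministic $F$ with $|F(x,y)|\le C|y-x|$, let
\[
S_F(x)=\frac1{(n-1)h^{d+2}}\sum_{y\in\XX,\ |y-x|\le r}k(|y-x|/h)\,F(x,y).
\]
Given $X_j=x$, this is an average of $n-1$ i.i.d.\ variables of size $O(h^{-d-1})$ and second moment $O(h^{-d-2})$. By Bernstein's inequality and a union bound over $j$, the probability of a deviation $\epsilon$ at some point of $\XX\cap Z$ is at most $2n\exp(-c_\epsilon nh^{d+2})\to0$. So, uniformly on $\XX\cap Z$,
\begin{equation}\label{eq:mean}
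S_F(x)=h^{-2}\int_{|z|\le r/h}k(|z|)\,F(x,x+hz)\,f(x+hz)\,dz+o_P(1).
\end{equation}

Take $F_1=g(f(y))(\varphi(y)-\varphi(x))$. The quantity
\[
h^{-2}\Big[\rho(x+hz)\big(\varphi(x+hz)-\varphi(x)\big)-h\rho(x)\nabla\varphi(x)\cdot z\Big]
\]
is $O(|z|^2)$ for $|z|\le r/h$. For fixed $z$, it tends to $(\nabla\rho\cdot z)(\nabla\varphi\cdot z)+\frac12\rho\,z^T\nabla^2\varphi\,z$, uniformly in $x\in Z$. The subtracted term is odd in $z$ and integrates to zero. Dominated convergence in~\eqref{eq:mean} gives $S_{F_1}=\sigma\rho L\varphi+o_P(1)$. For $F_2=|y-x|(h+|y-x|)$, the same formula gives $S_{F_2}=O_P(1)$.

Finally, by (E), the ratio $e=g(\hat f)/g(f)$ satisfies $e(x)=1+o_P(1)$ and $|e(y)-e(x)|\le o_P(1)(h+|y-x|)$, uniformly. By (K), the points at distance more than $r$ from $x$ contribute $o_P(1)$ to $L_n\varphi(x)$. Hence $|L_n\varphi-eS_{F_1}|\le o_P(1)(S_{F_2}+1)$ on $\XX\cap Z$.
\end{proof}

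\subsection{The cluster cores}\label{sec:cores}

The next statement replaces the appeal to~\cite{Tomato} made in~\cite{BO}. The idea of interleaving the two families of superlevel sets comes from~\cite{Tomato}.

\begin{proposition}\label{prop:cores}
Let $A\subset O_i$ and $Z\subset\Omega_i$ be compact. With high probability, $p_i$ is prominent, $\XX\cap A\subset\cc_i$, and no core other than $\cc_i$ meets $Z$.
\end{proposition}

\begin{proof}
Let $a_0$ be the minimum of $\ell$ on $Z\cup\{v_1,\dots,v_K\}$, and fix $0<\eta<\tau/4$. With high probability, the following hold for all $a\ge a_0-3\tau$ and all $x,y\in\XX$ with $\ell(x)\ge a_0-3\tau$.
\begin{itemize}
\item[(a)] If a curve joins $x$ to $y$ in $\{\ell>a\}$, a path of $\bar G$ joins them in $\{\hat\ell>a-\eta\}$.
\item[(b)] If a path of $\bar G$ joins $x$ to $y$ in $\{\hat\ell>a\}$, a curve joins them in $\{\ell>a-\eta\}$.
\end{itemize}
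Indeed, we may assume $|\hat\ell-\ell|<\eta/2$ on the compact set $Q=\{\ell\ge a_0-4\tau\}$. For (a), replace closely spaced points of the curve by their nearest sample points, and use~\eqref{eq:cover}. For (b), a vertex of the path that lies in $Q$ has $\ell>a-\eta/2$. Edges are uniformly short, so the segment to the next vertex lies in $\{\ell>a-\eta\}\subset Q$, and we conclude by induction.

By (N), (E) and~\eqref{eq:cover}, $p_j\to v_j$ and $\hat\ell(p_j)\to\ell(v_j)$ in probability. So (a) and (b) give, with high probability, for all $j$ and for $t\in\{\tau/2,\tau\}$,
\[
\XX\cap W(v_j,t-2\eta)\subset\hat W(p_j,t)\subset W(v_j,t+2\eta).
\]
With $t=\tau$ and $2\eta<\tau'-\tau$, this shows that $p_j$ is prominent. Now take $t=\tau/2$. As $\eta\downarrow0$, the open sets $W(v_j,\tau/2-2\eta)$ increase to $O_j$. The closures of the sets $W(v_j,\tau/2+2\eta)$ decrease to $\tc_j$, since a decreasing intersection of compact connected sets is connected. For small $\eta$ we thus have $\XX\cap A\subset\cc_i$, and $\cc_j\cap Z=\emptyset$ for $j\ne i$.

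It remains to exclude further cores. If the core of $p$ contains $x\in Z$, a path joins $x$ to $p$ in $\{\hat\ell>\hat\ell(x)-\tau/2\}$. By (b), $p$ lies in the compact set $\{\ell\ge a_0-\tau\}$. It is therefore enough that each point $z$ of this set have a neighborhood which, with high probability, contains no prominent point other than the $p_j$. If $z=v_j$, the sample points near $z$ belong to $\cc_j$, whose only prominent point is $p_j$. Otherwise, a curve in $\{\ell>\ell(z)-\tau\}$ joins $z$ to some $z'$ with $\ell(z')>\ell(z)$. Both inequalities are strict. By (a) with $\eta$ small, for every sample point $p$ close enough to $z$, the set $\hat W(p,\tau)$ contains a higher sample point near $z'$. So $p$ is not prominent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

Fix $\epsilon>0$ and $i$, and take $\varphi$, $A$ and $Z$ from Proposition~\ref{prop:sub}. By Propositions~\ref{prop:lap} and~\ref{prop:cores}, with high probability $L_n\varphi>0$ on $\XX\cap(Z\setminus A)$, the core $\cc_i$ contains $\XX\cap A$, and no other core meets $Z$. We claim that $\varphi\le\mu_i$ on $\XX$ in this event.

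Otherwise, $\varphi-\mu_i$ has a positive maximum over $\XX$, at some point $x$. Since $\varphi(x)>0$, we have $x\in Z$. Since $\mu_i(x)<1$, we have $x\notin\cc_i$, hence $x\notin A$ and $L_n\varphi(x)>0$. Moreover, $x$ lies in no core, so conditioning on the first step of the walk gives $L_n\mu_i(x)=0$. Thus $L_n(\varphi-\mu_i)(x)>0$. This is impossible at a maximum, because the weights are nonnegative.

By the claim, \eqref{eq:cover} and the continuity of $\varphi$, with high probability
\[
\mu_i\ge\varphi-\epsilon\ge\tmu_i-6\epsilon\quad\text{on }U .
\]
This holds for all $i\le K$ at once. Then, by (R),
\[
\mu_i\le1-\sum_{j\ne i}\mu_j\le1-\sum_{j\ne i}\tmu_j+6K\epsilon=\tmu_i+6K\epsilon\quad\text{on }U .
\]
As $\epsilon$ is arbitrary, the theorem follows. \qed

\section{Conclusion}

The convergence of the fuzzy memberships reduces to the sign of the graph Laplacian of $K$ fixed smooth functions on compact sets. The cores enter only through Proposition~\ref{prop:cores}, so the argument applies to any other estimator of the cores with that property. In particular, if one grants that the true cores are disjoint and that the estimated ones converge to them, as asserted in~\cite{BO}, then condition (N) and Section~\ref{sec:cores} can be omitted, taking for $O_i$ the interior of $\tc_i$. The proof gives no rate of convergence. It also leaves open how the algorithm distributes the missing mass when the diffusion can avoid the cores forever.

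\begin{thebibliography}{99}

\bibitem{AS} W.~Arendt and R.~M. Sch\"atzle. Semigroups generated by elliptic operators in non-divergence form on $C_0(\Omega)$. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, 13:417--434, 2014.

\bibitem{BS} G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Analysis}, 4:271--283, 1991.

\bibitem{BO} T.~Bonis and S.~Oudot. A fuzzy clustering algorithm for the mode-seeking framework. \emph{Pattern Recognition Letters}, 2018. Our comments refer to the text of arXiv:1406.7130.

\bibitem{Calder} J.~Calder. The game theoretic $p$-Laplacian and semi-supervised learning with few labels. \emph{Nonlinearity}, 32:301--330, 2019.

\bibitem{CST} J.~Calder, D.~Slep\v{c}ev, and M.~Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765, 2020.

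\bibitem{Tomato} F.~Chazal, L.~J. Guibas, S.~Y. Oudot, and P.~Skraba. Persistence-based clustering in Riemannian manifolds. \emph{J. ACM}, 60(6), 2013.

\bibitem{CGW} Y.-C. Chen, C.~R. Genovese, and L.~Wasserman. A comprehensive approach to mode clustering. arXiv:1406.1780, 2014.

\bibitem{CL} R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21:5--30, 2006.

\bibitem{Durrett} R.~Durrett. \emph{Stochastic Calculus: A Practical Introduction}. CRC Press, 1996.

\bibitem{GM} N.~Garc\'ia Trillos and R.~Murray. A maximum principle argument for the uniform convergence of graph Laplacian regressors. arXiv:1901.10089, 2019.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.

\bibitem{HSJ} T.~B. Hashimoto, Y.~Sun, and T.~S. Jaakkola. From random walks to distances on unweighted graphs. arXiv:1511.00573, 2015.

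\bibitem{HAL} M.~Hein, J.-Y. Audibert, and U.~von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. \emph{J. Mach. Learn. Res.}, 8, 2007.

\bibitem{LRH} U.~von Luxburg, A.~Radl, and M.~Hein. Getting lost in space: large sample analysis of the commute distance. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem{Petrowsky} I.~Petrowsky. \"Uber das Irrfahrtproblem. \emph{Math. Ann.}, 109:425--444, 1934.

\bibitem{SEC} S.~Sule, L.~Evans, and M.~Cameron. Sharp error estimates for target measure diffusion maps with applications to the committor problem. arXiv:2312.14418, 2023.

\bibitem{THJ} D.~Ting, L.~Huang, and M.~I. Jordan. An analysis of the convergence of graph Laplacians. In \emph{International Conference on Machine Learning}, 2010.

\end{thebibliography}

\end{document}
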